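# Fake Significance Levels Are Rare in Misspecified Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $t$-tests printed by regression software assume a linear ground truth. Teng and Yuan (2020) showed that they report a *fake significance level* already for the square of a single covariate. We ask how many rows of a regression table can be fake at once.

Under moment conditions, we prove that the squared Kolmogorov–Smirnov errors of all $d$ classical tests sum to at most a constant determined by the covariates. The ground truth is arbitrary, and $d$ may be any fixed fraction below one of the sample size. For independent covariates, and many dependent ones, the constant does not grow with $d$, so only boundedly many tests are noticeably wrong. The bound is sharp for every covariate distribution, in a suitable basis. We also find the joint law of the $t$-statistics far into the tails. As $d$ grows, the Bonferroni and Benjamini–Yekutieli procedures applied to uncorrected $p$-values keep their guarantees. The Benjamini–Hochberg procedure does so when it makes many discoveries.

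## 1 Introduction

A regression table lists one $p$-value per feature, each calibrated under a linear model. When the ground truth is non-linear, least squares still targets its best linear approximation, but the calibration can fail. In the example $f^*(x)=x^2$ of Teng and Yuan (2020), a nominal 5% test of the slope rejects about 12% of the time.

The usual remedy is to change the test, through sandwich errors, bias corrections or machine learning. These remedies are motivated one coefficient at a time, and a single classical test can indeed be badly wrong. This leaves open how much of the *table* is wrong, which matters to anyone who reads existing analyses or screens many features.

In this work, we determine that quantity. Let $KS_j$ be the Kolmogorov–Smirnov distance between the true and nominal laws of the $j$th $t$-statistic, which is Teng and Yuan's measure of correctness. We show that
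$$\sum_{j=1}^d KS_j^2\le C\kappa\Lambda$$
(see Theorem 1). Here $\kappa$ measures collinearity and $\Lambda$ measures the fluctuation of quadratic forms of the covariates. Both are of constant order for independent covariates. No covariate distribution allows a better dependence on $\Lambda$ (see Theorem 2).

We then identify the fake rows and the size of their errors (see Theorem 3), and show that they do not disturb multiple testing (see Corollary 2). The reason is that all $d$ tests share one residual function, which cannot be strongly correlated with many nearly orthogonal functions of the covariates.

## 2 Related Work

Earlier research either builds *corrected tests* or studies the *robustness of classical tests*.

**Corrected Tests** go back to the sandwich estimator of White (1980). Buja et al. (2019) show that the ratio of sandwich to classical variance can be arbitrarily large or small for one coefficient. Kuchibhotla et al. (2020) justify sandwich tests for $d=o(n^{1/2})$, and Chang et al. (2023) reach $d=o(n^{2/3})$ after a bias correction, both up to logarithms. The latter also bound the leading bias of least squares through the variance of the leverage, an idea that reappears below. Higher-order corrections allow larger dimensions (Chang and Kuchibhotla, 2026; Liu et al., 2026). Cattaneo et al. (2018) treat proportional dimension when the mean is nearly linear. All these methods modify the test so as to protect a given coefficient.

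**Robustness of Classical Tests** has been established under structural conditions. Li and Duan (1989) assume a single-index response. Leeb and Steinberger (2023) study $F$-tests in small submodels of a large linear model. Xia et al. (2026) study the $F$-test when the mean is correctly specified. To our knowledge, neither the total error of the classical tests nor their multiple testing guarantees were known for an arbitrary ground truth.

**Techniques.** Concentration of quadratic forms is a familiar condition in random matrix theory (Bai and Zhou, 2008). We combine leave-one-out analysis (El Karoui et al., 2013) with the smoothing form of Stein's method (Bolthausen, 1984). We also use the small-ball method (Koltchinskii and Mendelson, 2015), Gaussian interpolation (Chernozhukov et al., 2013), and the second-moment approach to false discoveries (Liu, 2013).

## 3 Preliminaries

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where $x$ may contain an intercept. The label may be noisy or equal to $f^*(x)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

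**Definition 1 (Linear Approximation).** Let $A=[\mathbb E xx^T]^{-1}$ and $w^*=A\,\mathbb E[xy]$. The residual is $e=y-x^Tw^*$, and $\sigma^2=\mathbb Ee^2>0$.

**Definition 2 (Classical Test).** Let $X$ be the design matrix, $\hat w$ the least squares estimator, and $\hat\sigma^2=\mathrm{RSS}/(n-d)$. Set
$$T_j=\frac{\hat w_j-w_j^*}{\hat\sigma\sqrt{[(X^TX)^{-1}]_{jj}}},\qquad KS_j=\sup_z\big|\mathbb P(T_j\le z)-F_{n-d}(z)\big|,$$
where $F_{n-d}$ is Student's distribution function and $T_j=0$ when undefined. Let $p_j=2(1-F_{n-d}(|T_j|))$. This is the reported $p$-value whenever $w_j^*=0$.

**Definition 3 (Design Constants).** Let $\tilde x=A^{1/2}x$ and $R_{jk}=A_{jk}/\sqrt{A_{jj}A_{kk}}$. Define
$$\kappa=\|R\|,\qquad \Lambda=\sup_{M=M^T,\ \|M\|_F=1}\big\|\tilde x^TM\tilde x-\operatorname{tr}M\big\|_{4/3}^2 .$$

The number $\kappa$ is at most the condition number of $A$. The number $\Lambda$ is unchanged by invertible linear maps of $x$, and is at most the largest variance of these quadratic forms. This gives the following examples.

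- If $x$ is a linear image of independent standardized variables with fourth moments at most $K$, then $\Lambda\le\max(2,K)$. This includes Gaussian covariates, independent binary covariates and linear factor models.
- If $\tilde x$ has Poincaré constant $C_P$, then $\Lambda\le4C_P$. Thus $\Lambda\le C\log d$ for every centered log-concave law (Klartag, 2023).
- Adding an intercept to centered covariates increases $\sqrt\Lambda$ by at most $\sqrt2$.

**Assumption 1 (Moments of Order $p$).** For every unit vector $u$, $\|u^T\tilde x\|_p\le L_p$. Also $\|e\|_p\le L_p\sigma$.

**Assumption 2 (Dimension).** $2\le d\le\gamma n$ for a constant $\gamma<1$.

We need no assumption on the sample Gram matrix, because of the next lemma.

**Lemma 1 (Smallest Eigenvalue).** *Under Assumption 1 with $p=8$ and Assumption 2, $\Lambda\ge1/(2L_8^4)$. Moreover, there is $c=c(\gamma,L_8)>0$ such that, if $\Lambda\le cn$, then*
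$$\sum_{i\le n-2}\tilde x_i\tilde x_i^T\succeq cnI$$
*with probability at least $1-2\exp(-cn)$.*

## 4 Significance Levels

In this section, we bound the total error of the table, show that the bound is sharp, and derive the joint law of the statistics. All proofs are in Appendix A.

### 4.1 Approach Based on the Kolmogorov–Smirnov Statistic

Let $t_j=(Ax)_j/\sqrt{A_{jj}}$, the $j$th covariate after removing the others and standardizing. Put
$$\Omega_{jk}=\mathbb E[t_jt_ke^2]/\sigma^2 .$$
For fixed $d$, $T_j$ converges in law to $\mathcal N(0,\Omega_{jj})$. For standard Gaussian covariates the functions $(t_j^2-1)/\sqrt2$ are orthonormal, so Bessel's inequality gives
$$\sum_j(\Omega_{jj}-1)^2\le2\operatorname{Var}(e^2/\sigma^2).$$

This limit is wrong when $d$ is comparable to $n$, since least squares is then biased and not asymptotically linear. The summability nevertheless survives.

**Theorem 1 (Total Error of the Table).** *Under Assumption 1 with $p=8$ and Assumption 2,*
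$$\sum_{j=1}^dKS_j^2\le C\kappa\Lambda,$$
*where $C$ depends only on $\gamma$ and $L_8$.*

**Remark:** The theorem needs no smoothness, sparsity or homoscedasticity. It therefore also applies to the response $y-f^1(x)$, for a machine learning model $f^1$ trained on separate data, provided the new residual satisfies Assumption 1. The target is then $w^*-w^1$, where $w^1$ is the linear approximation of $f^1$.

Since $|\mathbb P(p_j\le\alpha)-\alpha|\le2KS_j$, we obtain a count.

**Corollary 1.** *For every $\epsilon>0$, all but $4C\kappa\Lambda/\epsilon^2$ coefficients satisfy $|\mathbb P(p_j\le\alpha)-\alpha|\le\epsilon$ for all $\alpha$.*

### 4.2 Matching the Bound

The constant $\Lambda$ is also necessary.

**Theorem 2 (Sharpness for Every Design).** *Let $d\ge2$, and let $x$ satisfy Assumption 1 with $p=8$. There are an invertible linear change of covariates with $\kappa=1$ and a response with $\|e\|_8\le\sqrt2\sigma$ such that*
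$$\lim_{n\to\infty}\sum_{j=1}^dKS_j^2\ge c\Lambda,$$
*where $c>0$ depends only on $L_8$. If the law of $x$ has no atoms, the response can be taken noise-free.*

The worst total error, over responses, orthonormal bases and sample sizes, is therefore of exact order $\Lambda$. For example, multiplying Gaussian covariates by a common independent factor of non-constant magnitude makes $\Lambda$ of order $d$. A constant fraction of the tests can then fail. This agrees with the inflation seen in gene–environment interaction scans (Voorman et al., 2011).

### 4.3 Asymptotic Properties

Multiple testing uses levels near $1/d$, where the Kolmogorov–Smirnov distance is too coarse. We need an approximation with relative error. Put $\tau=1-d/n$ and
$$\mu_j=-\sqrt{\frac{\tau}{n}}\ \frac{\mathbb E[t_j\,e\,x^TAx]}{\sigma},\qquad \Gamma=\tau\,\Omega+(1-\tau)R .$$
A *box* $\mathcal B$ is a product of $d$ closed intervals. We obtain $\mathcal B^{\delta}$ and $\mathcal B^{-\delta}$ by moving every finite endpoint outward or inward by $\delta$.

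**Theorem 3 (Joint Law of the Table).** *Suppose Assumption 1 holds for every $p$, Assumption 2 holds, and $\Lambda\le\Lambda_0$. Let $Z\sim\mathcal N(\mu,\Gamma)$ and $\delta=n^{-1/100}$. For $n\ge n_0$ and every box $\mathcal B$,*
$$(1-\delta)\,\mathbb P(Z\in\mathcal B^{-\delta})-n^{-4}\le\mathbb P(T\in\mathcal B)\le(1+\delta)\,\mathbb P(Z\in\mathcal B^{\delta})+n^{-4}.$$
*Moreover, $\|\mu\|^2\le C\kappa$ and $\|\Gamma-R\|_F\le C\kappa$. The constants $n_0$ and $C$ depend only on $\gamma$, $\Lambda_0$ and $(L_p)$.*

**Remark:** Classical theory predicts $\mathcal N(0,R)$. The true covariance is a weighted average of the sandwich and classical ones, with weight $d/n$ on the classical one. The $j$th test is fake exactly when $\mu_j$ or $\Omega_{jj}-1$ is non-negligible.

**Corollary 2 (Multiple Testing).** *Under the assumptions of Theorem 3, let $d\to\infty$ with $\kappa$ bounded. Put $V(s)=\#\{j:p_j\le s\}$, and let $r_d\to\infty$.*

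1. *Uniformly over $1/(d\log^2d)\le s\le1$, $\ \mathbb EV(s)=(1+o(1))ds$.*
2. *In probability, $\ \sup_{r_d/d\le s\le1}|V(s)/(ds)-1|\to0$.*

*Consequently, when the hypotheses $w_j^*=0$ are tested with classical $p$-values at nominal level $\alpha$:*

- *Bonferroni's procedure has familywise error at most $\alpha+o(1)$.*
- *The Benjamini–Yekutieli procedure has false discovery rate at most $\alpha+o(1)$.*
- *The Benjamini–Hochberg procedure has false discovery proportion at most $\alpha+o_P(1)$ on the event that it makes at least $r_d$ discoveries.*

These guarantees cover all coefficients, including the exceptional ones of Corollary 1.

## 5 Examples

The numbers below are computed from limits as $n\to\infty$. They are not simulations.

**Sums of squares.** Let $f^*(x)=\sum_{j\le k}x_j^2$, with independent $U(0,1)$ covariates and an intercept. Direct integration gives $\Omega_{jj}=1+4/(7k)$ for each slope. The case $k=1$ agrees with the rate $0.126\pm0.014$ simulated by Teng and Yuan.

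| $k$ | 1 | 2 | 5 | 20 | 100 |
|---|---|---|---|---|---|
| True level of a 5% test | 0.118 | 0.084 | 0.063 | 0.053 | 0.051 |

**The worst case.** Let $x\sim\mathcal N(0,I_d)$ and $y=(1+\mathbf 1\{\sum_{j\le k}x_j^2>k\})^{1/2}$. Then $w^*=0$, and as $k\to\infty$,
$$\Omega_{jj}=1+(c_0+o(1))\sqrt{2/k}\quad(j\le k),\qquad c_0=\frac{2}{3\sqrt{2\pi}}.$$
So $k$ tests have errors of order $k^{-1/2}$, and the order $\epsilon^{-2}$ in Corollary 1 is attained.

**The model test.** Take $k=d$ in the last example. The overall $F$-statistic converges to $\Omega_{11}\chi_d^2/d$. As $d\to\infty$, the level of the 5% $F$-test tends to $1-\Phi(1.645-c_0)\approx0.084$. The model test can thus stay fake while every coefficient test becomes correct.

## 6 Conclusion

We determined how much of a regression table an unknown non-linearity can corrupt. The answer is governed by the covariates, and for many designs it is bounded in every dimension. Two questions remain open: weaker moment conditions, and the Benjamini–Hochberg procedure when it makes only a few discoveries.

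## Broader Impact

The results support classical $p$-values for screening when $\kappa$ and $\Lambda$ are moderate. They do not certify a particular coefficient, which may be one of the exceptions. The constants and exponents are not optimized.

## A Proofs

### A.1 Notation

Replace $x$ by $\tilde x$ and $y$ by $e/\sigma$. Then $\mathbb Exx^T=I$, $\mathbb Ee^2=1$, $\mathbb E[xe]=0$, and
$$T_j=\frac{u_j^T\hat w}{\hat\sigma\sqrt{u_j^T(X^TX)^{-1}u_j}}$$
for unit vectors $u_j$ with Gram matrix $R$. For every vector $w$ and matrix $M$,
$$\sum_j(u_j^Tw)^2\le\kappa\|w\|^2,\qquad\sum_j(u_j^TMu_j)^2\le\sum_j\|Mu_j\|^2\le\kappa\|M\|_F^2.\tag{1}$$
By Hölder's inequality, every random variable $g$ satisfies
$$\|\mathbb E[g(xx^T-I)]\|_F\le\sqrt\Lambda\,\|g\|_4.\tag{2}$$

Write $(x,e)$ for the last observation, and $\mathbb E'$ for expectation over it with the others fixed. Let $G$ be the inverse Gram matrix of the first $n-1$ observations, and $b$ their least squares estimator. Put
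$$q=x^TGx,\qquad\eta=\frac1{1+q},\qquad\bar\eta=\frac1{1+\operatorname{tr}G},\qquad r=e-x^Tb.$$
Note that $\mathbb E'[er]=1$. A superscript $+$ refers to the full sample. The rank-one update formulas are
$$G^+=G-\eta Gxx^TG,\quad G^+x=\eta Gx,\quad b^+=b+\eta rGx,\quad\mathrm{RSS}^+=\mathrm{RSS}+\eta r^2.\tag{3}$$
The last observation has fitted residual $\eta r$ and leverage $1-\eta$.

Let $\mathcal E$ be the event $\|G\|\le1/(cn)$, with $c$ from Lemma 1. On $\mathcal E$ we have $\|b\|^2\le Cn^{-1}\sum_{i<n}e_i^2$ and $\|G\|_F\le Cn^{-1/2}$. Since $|\eta-\bar\eta|\le|q-\operatorname{tr}G|$, Hölder's inequality gives, on $\mathcal E$,
$$\big|\mathbb E'[\eta^kg]-\bar\eta^k\,\mathbb E'g\big|\le C\sqrt{\Lambda/n}\,(\mathbb E'g^4)^{1/4},\qquad k=1,2.\tag{4}$$

### A.2 The Proof of Lemma 1

In this paragraph only, $x_1,x_2$ denote coordinates of $x$. The forms $2x_1x_2$ and $x_1^2-x_2^2$ have traceless matrices of Frobenius norm $\sqrt2$. Their squares add to $(x_1^2+x_2^2)^2$. So one of them, $Q$, has $\|Q\|_2^2\ge2$ and $\|Q\|_4\le2L_8^2$. The inequality $\|Q\|_2^2\le\|Q\|_{4/3}\|Q\|_4$ gives $\Lambda\ge1/(2L_8^4)$. In particular, $\Lambda\le cn$ with small $c$ forces $n$ to be large.

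Let $k=\lceil(1+\gamma)n/2\rceil$ and $m=n-2-k\ge(1-\gamma)n/4$. For a small constant $\epsilon$, put
$$S=\sum_{i\le k}x_ix_i^T,\qquad D=(S+\epsilon nI)^{-1},\qquad t=\operatorname{tr}D,\qquad h=x_{k+1}^TDx_{k+1}.$$
The ridge leverages of the first $k+1$ points sum to at most $d$. Hence $\mathbb E[h/(1+h)]\le2\gamma/(1+\gamma)<1$.

Replacing one observation changes $t$ by at most $1/(\epsilon n)$, so $\operatorname{Var}t\le1/(\epsilon^2n)$. Also $\mathbb E|h-t|\le\sqrt{\Lambda/n}/\epsilon$. Since $h/(1+h)$ is 1-Lipschitz,
$$\frac{\mathbb Et}{1+\mathbb Et}\le\frac{2\gamma}{1+\gamma}+\frac{1+\sqrt\Lambda}{\epsilon\sqrt n}.$$
Take $c$ small in terms of $\epsilon$, $\gamma$ and $L_8$. By McDiarmid's inequality, $t\le C_\gamma$ with probability at least $1-\exp(-2\epsilon^2n)$, where $C_\gamma$ does not depend on $\epsilon$.

Fix such an $S$. It suffices to treat the set $\mathcal V$ of unit vectors with $v^TSv\le\epsilon n$. These satisfy $v^TD^{-1}v\le2\epsilon n$. Let $\phi(s)=\min(|s|,1)$. The Paley–Zygmund inequality gives $\mathbb E\phi(v^Tx)\ge c_1(L_8)>0$. For the remaining $m$ observations, symmetrization and contraction give
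$$\mathbb E\sup_{v\in\mathcal V}\sum_i\big[\mathbb E\phi(v^Tx)-\phi(v^Tx_i)\big]\le2\sqrt{2\epsilon n\,mt}\le c_1m/4$$
once $\epsilon$ is small. By McDiarmid's inequality, with probability at least $1-\exp(-c_1^2m/8)$, every $v\in\mathcal V$ has $\sum_i\phi(v^Tx_i)\ge c_1m/2$. Then $\sum_i(v^Tx_i)^2\ge c_1^2m/4$. ∎

### A.3 The Proof of Theorem 1

If $\Lambda>cn$, the theorem follows from $\sum_jKS_j^2\le n$. So assume $\Lambda\le cn$. By Lemma 1, $\mathbb P(\mathcal E^c)$ is exponentially small and $n^{-1/2}\le C\sqrt{\Lambda/n}$.

**Step 1: the residual variance.** The residual sum of squares is the inner product of $(e_i)$ with the fitted residuals, and the leverages sum to $d$. By symmetry, up to an exponentially small error,
$$\mathbb E\,\mathrm{RSS}^+-(n-d)=n\,\mathbb E[\mathbf 1_{\mathcal E}\,\eta(er-1)].$$
By (4), this is $O(\sqrt{\Lambda n})$. By (3) and the Efron–Stein inequality,
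$$\operatorname{Var}(\mathrm{RSS}^+)\le n\,\mathbb E(\mathrm{RSS}^+-\mathrm{RSS})^2\le Cn.$$
Off $\mathcal E$ we used the bound $\mathrm{RSS}^+\le\sum_ie_i^2$. Hence
$$\mathbb E|\hat\sigma^2-1|\le C\sqrt{\Lambda/n}.\tag{5}$$

Fix $u=u_j$. Put $s_+^2=\max(\hat\sigma^2,\frac12)$ and $s^2=\max(\mathrm{RSS}/(n-d),\frac12)$. Let $T$ be $T_j$ with $s_+$ in place of $\hat\sigma$, and let $D=\sup_z|\mathbb P(T\le z)-\Phi(z)|$. By (5) and $\sup|F_{n-d}-\Phi|\le C/n$,
$$KS_j\le D+C\sqrt{\Lambda/n}.$$

**Step 2: the effect of one observation.** Let $\mathcal G_j$ be the event that $\mathcal E$ holds and that $\sum_{i<n}e_i^2$ and $\sum_{i<n}(u^Tx_i)^2$ are at most $2n$. Markov's inequality with fourth moments gives $\mathbb P(\mathcal G_j^c)\le Cn^{-2}$.

Define $\alpha_i=u^TG^+x_i/\sqrt{u^TG^+u}$, with $\alpha_i=0$ for a singular design. Then $T=\sum_i\alpha_ie_i/s_+$, and $\sum_i\alpha_i^2=1$ for a non-singular design. By symmetry, whenever $|f|,|f'|\le1$,
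$$\mathbb E[Tf(T)]=n\,\mathbb E\Big[\mathbf 1_{\mathcal G_j}\frac{\alpha_ne}{s_+}f(T)\Big]+O(n^{-1}),\qquad\mathbb Ef'(T)=n\,\mathbb E[\mathbf 1_{\mathcal G_j}\alpha_n^2f'(T)]+O(n^{-1}).\tag{6}$$

On $\mathcal G_j$, put
$$a=\frac{\sqrt n\,Gu}{\sqrt{u^TGu}},\qquad\xi=a^Tx,\qquad T_-=\frac{u^Tb}{s\sqrt{u^TGu}},\qquad Y=1+|\xi|+|e|+|r|.$$
Then $\|a\|+\|b\|\le C$, $\ \mathbb E'Y^8\le C$ and $|T_-|\le2\sqrt n$.

By (3), $u^TG^+u=(1-\theta)u^TGu$ with $\theta=\eta\xi^2/n$. The Cauchy–Schwarz inequality gives $\xi^2/n\le q$, so $1\le(1-\theta)^{-1}\le1+\xi^2/n$. Therefore $\zeta=s/(s_+\sqrt{1-\theta})$ satisfies $|\zeta-1|\le CY^2/n$ and $\zeta\eta\le1$. Again by (3),
$$\frac{\alpha_ne}{s_+}=\frac{\zeta\eta\xi e}{s\sqrt n},\qquad n\alpha_n^2=\eta^2\xi^2+O\Big(\frac{Y^4}{n}\Big),\qquad T-T_-=\frac{\zeta\eta\xi r}{s\sqrt n}+(\zeta-1)T_-.\tag{7}$$
In particular, $|T-T_-|\le C_1Y^2/\sqrt n$ for a constant $C_1$.

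Define the conditional bias, the conditional variance error, and their total size by
$$\beta_j=\sqrt n\,\mathbb E'[\eta\xi e],\qquad\nu_j=\mathbb E'[\eta^2\xi^2(er-1)],\qquad\epsilon_j=\mathbb E[\mathbf 1_{\mathcal G_j}(|\beta_j|+|\nu_j|)]+\sqrt{\Lambda/n}.$$

**Step 3: $D\le C\epsilon_j$.** We may assume $\epsilon_j\le1$. First take $f(t)=t/\sqrt{1+t^2}$ in (6). By (7), replacing $\zeta$ by $1$ and $f(T)$ by $f(T_-)$ costs $O(1)$. Since $|t|\le1+tf(t)$, this gives $\mathbb E|T|\le C$. Hence $\mathbb E[\mathbf 1_{\mathcal G_j}|T_-|]\le C$.

Now let $h$ equal $1$ to the left of $z$, equal $0$ to the right of $z+\lambda$, and be linear in between. Let $f$ be the bounded solution of
$$f'(t)-tf(t)=h(t)-\int h\,d\Phi.$$
It is an average of the solutions for half-lines, so $|f|,|f'|\le1$ (Chen et al., 2011, Lemma 2.3). Differentiating the equation gives
$$|f''(t)|\le1+|t|+\lambda^{-1}\mathbf 1\{z\le t\le z+\lambda\}.$$

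Insert (7) into (6), expand $f$ and $f'$ around $T_-$, and apply $\mathbb E'$. The leading terms of $\mathbb E[Tf(T)-f'(T)]$ are
$$\frac{\beta_j}{s}f(T_-)+\Big(\frac{\mathbb E'[\eta^2\xi^2er]}{s^2}-\mathbb E'[\eta^2\xi^2]\Big)f'(T_-).$$
The bracket equals $\nu_j+O(|s^2-1|)$. The terms containing $\zeta-1$ contribute $O((1+|T_-|)/\sqrt n)$. Using (3) and (5), we obtain
$$|\mathbb E[Tf(T)-f'(T)]|\le C\epsilon_j+C\,\mathbb E\Big[\mathbf 1_{\mathcal G_j}Y^4\int_{|v|\le C_1Y^2/\sqrt n}|f''(T_-+v)|\,dv\Big].$$

The part $1+|t|$ of the bound on $f''$ contributes $O(n^{-1/2})$. For the other part, note that
$$\mathbb E'\big[Y^4\mathbf 1\{C_1Y^2\ge\sqrt n|v|\}\big]\le\frac{C}{1+nv^2}.$$
Its contribution is therefore at most
$$\frac{C}{\lambda\sqrt n}\sup_w\mathbb P\big(\mathcal G_j,\ T_-\in[w,w+\lambda]\big).$$

Take $\lambda=C_2/\sqrt n$ with $C_2$ large. On $\mathcal G_j$, the conditional probability that $|T-T_-|\le\lambda$ is at least $1/2$. The supremum is thus at most
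$$2\sup_w\mathbb P(T\in[w-\lambda,w+2\lambda])\le6\lambda+4D.$$
Removing the smoothing costs at most $\lambda$. Hence $D\le C\epsilon_j+\lambda+CD/C_2$, where $C$ does not depend on $C_2$. Choosing $C_2\ge2C$ proves the claim.

**Step 4: summing over coefficients.** Work on the event that $\mathcal E$ holds and $\sum_{i<n}e_i^2\le2n$, which contains every $\mathcal G_j$. Define
$$m=\sqrt n\,\mathbb E'[\eta ex],\qquad\omega=\eta^2(er-1),\qquad M=\mathbb E'[\omega(xx^T-I)].$$
These objects are random, but they do not depend on $j$. Applying (4) to $g=e\,w^Tx$ for unit $w$ gives $\|m\|\le C\sqrt\Lambda$. Likewise $|\mathbb E'\omega|\le C\sqrt{\Lambda/n}$. By (2), $\|M\|_F\le C\sqrt\Lambda$.

On $\mathcal G_j$ we have $nu_j^TGu_j\ge n/(u_j^TG^{-1}u_j)\ge1/2$. Since $\beta_j=a^Tm$ and $\nu_j=a^TMa+\|a\|^2\,\mathbb E'\omega$,
$$|\beta_j|\le\sqrt2\,|u_j^T(nG)m|,\qquad|\nu_j|\le2\,|u_j^T(nG)M(nG)u_j|+C\sqrt{\Lambda/n}.$$
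Now (1) and $\|nG\|\le C$ give $\sum_j\mathbf 1_{\mathcal G_j}(\beta_j^2+\nu_j^2)\le C\kappa\Lambda$. By Jensen's inequality, $\sum_j\epsilon_j^2\le C\kappa\Lambda$. ∎

### A.4 The Proof of Theorem 2

Let $Q=x^TMx-\operatorname{tr}M$ attain the supremum in Definition 3. By duality, some $g(x)$ with $\|g\|_4=1$ has $\mathbb E[gQ]=\sqrt\Lambda$. Either its positive or its negative part, say $g_0\ge0$, has $|\mathbb E[g_0Q]|\ge\sqrt\Lambda/2$.

Let $\omega=1+g_0$ and $y=\pm\sqrt\omega$, with an independent fair sign. If $x$ has no atoms, Lyapunov's convexity theorem lets us instead choose the sign as a function of $x$ with $\mathbb E[xy]=0$. In both cases $w^*=0$, $\ e^2=\omega$ and $1\le\mathbb E\omega\le\|\omega\|_4\le2$.

The matrix $B=\mathbb E[\omega(xx^T-I)]/\mathbb E\omega$ has $\|B\|_F\ge\sqrt\Lambda/4$. Rotate the covariates so that it is diagonal. Then $T_j$ converges in law to $\mathcal N(0,v_j)$, where $v_j=1+B_{jj}\in[1/2,2L_8^2]$. Therefore
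$$\lim_nKS_j\ge|\Phi(v_j^{-1/2})-\Phi(1)|\ge c|B_{jj}|.$$
Squaring and summing proves the theorem. ∎

### A.5 The Proof of Theorem 3

Write $U=O_*(a)$ if $\|U\|_p\le C_pa$ for every $p$. Set a least squares quantity to zero when its sample violates the eigenvalue bound of Lemma 1. Every integrand below is then polynomially bounded in each $L^p$. These events therefore cause exponentially small errors, which we omit.

Define
$$\mathcal T(w)=\mathbb E[e\,(w^Tx)\,xx^T],\qquad B=\mathbb E[(e^2-1)xx^T].$$
By (2), $\|\mathcal T(w)\|_F\le C\|w\|$ and $\|B\|_F\le C$. We have
$$\mu_j=-\sqrt{\tau/n}\,\operatorname{tr}\mathcal T(u_j),\qquad\Gamma_{jk}=R_{jk}+\tau\,u_j^TBu_k.$$
So these entries are bounded, and (1) gives $\|\mu\|^2\le C\kappa$ and $\|\Gamma-R\|_F\le C\kappa$.

**Step 1: concentration.** For a unit vector $u$ put $v=nGu$, and write $v_j$ when $u=u_j$. Regard $K=\sqrt nG$ as a vector with the Frobenius norm. The vectors $v,b,K$ have norms $O_*(1)$. By (3), their increments are
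$$-\eta(v^Tx)Gx,\qquad\eta rGx,\qquad-\sqrt n\,\eta Gxx^TG.$$
Each has norm $O_*(n^{-1/2})$. Each also has inner product $O_*(1/n)$ with any unit vector determined by the earlier observations. For $K$, this follows by diagonalizing $GMG$ for symmetric $M$:
$$x^TGMGx=O_*\big(n^{-2}\sqrt d\,\|M\|_F\big).\tag{8}$$

Consider a multilinear form of bounded norm in at most three of these vectors. When an observation is added, terms with one increment are $O_*(1/n)$ by the inner product bound. Terms with more increments are $O_*(1/n)$ by the norm bound. The same holds between sample sizes $n-2$ and $n-1$. By symmetry, the Doob martingale differences of the form are $O_*(1/n)$. Burkholder's inequality shows that *every such form is within $O_*(n^{-1/2})$ of its mean*.

The same argument, with (5), gives $\hat\sigma^2=1+O_*(n^{-1/2})$. It also applies to $\operatorname{tr}G=\langle I/\sqrt n,K\rangle$. Since $\mathbb E\eta=\tau$, (4) yields $\bar\eta=\tau+O_*(n^{-1/2})$. Thus, for $g=O_*(1)$,
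$$\mathbb E'[\eta^kg]=\tau^k\,\mathbb E'g+O_*(n^{-1/2}),\qquad k=1,2.\tag{9}$$

**Step 2: the means.** In this step, $\approx$ means equality up to $O(n^{-1/2})$.

(a) We have $u=\sum_ix_ix_i^TG^+u$. So every vector $\Theta^+$ that is a symmetric function of the full sample satisfies
$$\mathbb E[u^T\Theta^+]=\mathbb E[\eta\,(v^Tx)(x^T\Theta^+)].\tag{10}$$
Taking $\Theta^+$ constant and using (9) gives $\|\tau n\,\mathbb EG-I\|=O(n^{-1/2})$.

(b) The identity $G^+=\sum_iG^+x_ix_i^TG^+$ gives $\mathbb E[u_j^Tv_k^+]=\mathbb E[\eta^2(v_j^Tx)(v_k^Tx)]$. By (a) and (9),
$$\mathbb E[v_j^Tv_k]\approx R_{jk}/\tau^3.$$

(c) By Step 1, $v_j$ has variance $O(1/n)$ in every direction. The absolute eigenvalues of $B$ sum to at most $C\sqrt d$. Together with (a), this gives
$$\mathbb E[v_j^TBv_k]\approx u_j^TBu_k/\tau^2.$$

(d) Since $b^+=\sum_iG^+x_ie_i$,
$$\mathbb E[(v_j^+)^T\mathcal T(b^+)v_k^+]=n\,\mathbb E[\eta e\,(v_j^+)^T\mathcal T(Gx)v_k^+].$$
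Expand $v_j^+$ and $v_k^+$ using their increments.

- The term with no increment is $O(n^{-1/2})$, by (9) and $\mathbb E[ex]=0$.
- The trilinear form is symmetric, so a term with one increment contains $x^TG\,\mathcal T(v)\,Gx$. It is $O(n^{-1/2})$ by (8).
- The term with two increments is $O(n^{-1/2})$, since $\|Gx\|^3=O_*(n^{-3/2})$.

Hence $\mathbb E[v_j^T\mathcal T(b)v_k]\approx0$.

(e) Apply (10) to the vector defined by $w^T\Theta^+=\langle\mathcal T(w),K^+\rangle$. Use (a) on the left side, and (3) and (9) on the right side:
$$\frac{\operatorname{tr}\mathcal T(u)}{\tau\sqrt n}\approx\tau\,\mathbb E\langle\mathcal T(v),K\rangle-\tau^2\,\mathbb Eg,\qquad g=\sqrt n\,(v^Tx)\,x^TG\,\mathcal T(x)\,Gx=O_*(1).$$
For an orthonormal basis $(w_l)$,
$$\mathbb E'g=\sqrt n\sum_l\big\langle G\,\mathcal T(w_l)\,G,\ \mathbb E'[(v^Tx)(w_l^Tx)xx^T]\big\rangle.$$
The first matrix has Frobenius norm $O(n^{-2})$. By (2), the second has Frobenius norm at most $|v^Tw_l|\sqrt d+C$. So $|\mathbb E'g|\le Cdn^{-3/2}$, and
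$$\mathbb E\langle\mathcal T(v),K\rangle\approx\frac{\operatorname{tr}\mathcal T(u)}{\tau^2\sqrt n}.$$

**Step 3: conditional bias and covariance.** Define
$$\hat\mu_j=\sqrt{\tau n}\,\mathbb E'[\eta e\,v_j^Tx],\qquad\hat\Gamma_{jk}=\tau\,\mathbb E'[\eta^2er\,(v_j^Tx)(v_k^Tx)].$$
By (9), Step 1 and (b)–(d),
$$\hat\Gamma_{jk}=\tau^3v_j^T\big(I+B-\mathcal T(b)\big)v_k+O_*(n^{-1/2})=\Gamma_{jk}+O_*(n^{-1/2}).$$

With $Q=q-\operatorname{tr}G$, we have $\eta=\bar\eta-\bar\eta^2Q+\bar\eta^2\eta Q^2$. All conditional moments of $Q$ are bounded. Hölder's inequality with exponents $10/9$ and $10$ gives
$$\mathbb E'\big[Q^2|e\,v_j^Tx|\big]\le C\big(\mathbb E'|Q|^{4/3}\big)^{9/10}\le Cn^{-3/5}.$$
By Step 1 and (e),
$$\hat\mu_j=-\sqrt\tau\,\bar\eta^2\langle\mathcal T(v_j),K\rangle+O_*(n^{-1/10})=\mu_j+O_*(n^{-1/10}).$$

Let $W_j=\sqrt{n-d}\,u_j^Tb^+$ and $W_j^-=\sqrt{n-d}\,u_j^Tb$. By (3) and symmetry, for bounded $f$,
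$$W_j-W_j^-=\sqrt{\tau/n}\,\eta r\,v_j^Tx,\qquad\mathbb E[W_jf(W)]=\sqrt{\tau n}\,\mathbb E[\eta e\,(v_j^Tx)f(W)].\tag{11}$$
Taking $f=1$ and using Step 1 shows that $W_j=O_*(1)$. Also
$$T_j=W_j\big(\hat\sigma^2\tau\,u_j^Tv_j^+\big)^{-1/2},\qquad\hat\sigma^2\tau\,u_j^Tv_j^+=1+O_*(n^{-1/2}).$$
Hence $\max_j|T_j-W_j|\le\delta/4$ with probability at least $1-n^{-10}$.

**Step 4: interpolation.** Put $H=n^{1/50}$ and $\ell(t)=\log(1+\exp(-t))$. A box is defined by at most $2d$ constraints of the form $\pm w_j\ge z$. Let $U(w)$ be the sum of $\ell(H(\pm w_j-z))$ over these constraints, and set
$$F=\exp(-U)+n^{-10}.$$

For a function, write $|\nabla^k\cdot|_1$ for the sum of the absolute values of its partial derivatives of order $k$. For $k=1,2,3$ we have $|\ell^{(k)}|\le\ell$, so $|\nabla^kU|_1\le H^kU$. Hence
$$|\nabla^kF|_1\le CH^k(1+U)^k\exp(-U)\le H_1^kF,\qquad H_1=CH\log n.$$

Let $Z^0\sim\mathcal N(0,\Gamma)$ be independent of the data. For $t\in[0,1]$, let $F_t(w)$ and $f_j(w)$ be the expectations of $F$ and $\partial_jF$ at the point
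$$\mu+t(w-\mu)+\sqrt{1-t^2}\,Z^0.$$
Then $\sum_j|\nabla^kf_j|_1\le H_1^3F_t$ for $k=0,1,2$. Also $\log F_t$ is $H_1$-Lipschitz in the maximum norm. For $\psi(t)=\mathbb EF_t(W)$, Gaussian integration by parts gives
$$\psi'(t)=\sum_j\mathbb E[(W_j-\mu_j)f_j(W)]-\sum_{j,k}\Gamma_{jk}\,\mathbb E\,\partial_kf_j(W).$$

Now put $Y=1+|e|+|r|+\max_j|v_j^Tx|$. Apply (11) and expand around $W^-$:
$$\psi'(t)=\mathbb E\Big[\sum_j(\hat\mu_j-\mu_j)f_j(W^-)+\sum_{j,k}(\hat\Gamma_{jk}-\Gamma_{jk})\,\partial_kf_j(W^-)+\mathcal R\Big].$$
Here $|\mathcal R|$ is at most $Cn^{-1/2}Y^6H_1^3$ times the maximum of $F_t$ on the segment from $W^-$ to $W$.

Consider the event that $Y\le n^{1/100}$ and all entries of $\hat\mu-\mu$ and $\hat\Gamma-\Gamma$ have size at most $n^{-1/12}$. On it, the integrand has size at most $Cn^{-1/12}H_1^3F_t(W)$. By Step 3 and a union bound, its complement has probability smaller than every power of $n$. Since $\psi\ge n^{-10}$, we conclude that $|\psi'|\le n^{-1/50}\psi$ for large $n$. Therefore
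$$\big|\log\mathbb EF(W)-\log\mathbb EF(Z)\big|\le n^{-1/50}.$$

Build $F$ from the box $\mathcal B^{\delta/2}$. Since $H\delta=n^{1/100}$, we have $F\ge1$ on $\mathcal B^{\delta/4}$ and $F\le\mathbf 1_{\mathcal B^\delta}+2n^{-10}$. Together with the last line of Step 3, this proves the upper bound.

For the lower bound we may assume $\mathcal B^{-\delta}$ is non-empty. Build $F$ from $\mathcal B^{-\delta/2}$. Then $F\ge1$ on $\mathcal B^{-\delta}$ and $F\le\mathbf 1_{\mathcal B^{-\delta/4}}+2n^{-10}$, and the same comparison applies. ∎

### A.6 The Proof of Corollary 2

Let $J=\{j:|\mu_j|+|\Gamma_{jj}-1|>\log^{-4}d\}$. By Theorem 3, $|J|\le C\log^8d$.

For $s\ge1/(d\log^2d)$, let $z_s$ be the two-sided Student critical value. The ratio of Student to normal tails at $z$ is $1+O((1+z^4)/n)$ in this range. Hence $z_s\le3\sqrt{\log d}$ and $2(1-\Phi(z_s))=s(1+O(\log^2d/n))$.

**Part 1.** For $j\notin J$, let $\bar Z_j$ be $Z_j$ standardized. Passing from $Z_j$ to $\bar Z_j$ moves the thresholds $z_s\pm\delta$ by $O(\log^{-7/2}d)$. Applying Theorem 3 to each tail gives
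$$\mathbb P(p_j\le s)=s\big(1+O(\log^{-3}d)\big).$$
For $j\in J$, the mean and variance of $Z_j$ are bounded. So $\mathbb P(p_j\le s)\le Cs^{c}$ for some $c\in(0,1)$. Since $|J|s^c=o(ds)$ uniformly in our range, part 1 follows.

**Part 2.** Let $V'(s)$ count only indices outside $J$. Put
$$g(w)=\mathbf 1\{w\ge z'\}+\mathbf 1\{-w\ge z'\},\qquad z'=z_s-C\log^{-7/2}d.$$
This function is even, so its Hermite expansion has no linear term. Hence
$$\operatorname{Cov}\big(g(\bar Z_j),g(\bar Z_k)\big)\le\operatorname{Corr}(Z_j,Z_k)^2\operatorname{Var}g(\bar Z_j)\le Cs\,\Gamma_{jk}^2.$$
Also $\sum_{j,k}\Gamma_{jk}^2\le Cd$, because $\|R\|_F^2\le\kappa d$. Apply Theorem 3 to the four joint tails of each pair. With the first moment above, this gives
$$\mathbb E\Big(\frac{V'(s)}{ds}-1\Big)^2\le C\Big(\frac1{\log^3d}+\frac1{ds}\Big).$$

Fix $\epsilon>0$ and sum this bound over the grid $s=(1+\epsilon)^{-i}$, down to the first point below $r_d/d$. The sum tends to zero. Monotonicity in $s$, followed by $\epsilon\to0$, proves part 2 for $V'$. For $s\ge d^{-1/2}$, the set $J$ adds at most $|J|=o(ds)$. With probability tending to one, it adds nothing for smaller $s$.

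**The three procedures.** Bonferroni's familywise error is at most $\mathbb EV(\alpha/d)=\alpha+o(1)$.

If the Benjamini–Hochberg procedure makes $N$ discoveries, at most $V(\alpha N/d)$ of them are false. Apply part 2 with $\alpha r_d$ in place of $r_d$.

The Benjamini–Yekutieli procedure uses the thresholds $s_k=\alpha k/(d\sum_{i\le d}i^{-1})$. A null $p$-value in $(s_{k-1},s_k]$ can be rejected only if there are at least $k$ discoveries, so it adds at most $1/k$ to the false discovery proportion. Summing by parts and using part 1, the false discovery rate is at most
$$\sum_{k<d}\frac{\mathbb EV(s_k)}{k(k+1)}+\frac{\mathbb EV(s_d)}d=(1+o(1))\,\alpha.\qquad∎$$
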